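# Model-Based Classification of Trajectories by Nested Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-based classification partitions $k$ trajectories into classes and fits one real model parameter per class, so as to minimise an information criterion. Alewijnse, Buchin, Buchin, Sijben and Westenberg showed that this takes polynomial time for a continuous parameter and bitonic log-likelihood functions. Their theorem assumes that a single class can be fitted efficiently, and that certain curves derived from the functions have few, efficiently computable intersections. We give a short, self-contained proof under the same assumptions. The classes of some optimal solution are the differences of a chain of sets from one small family, so a single dynamic program finds them.

The running time is $O((s+1)^2k^4(k+F(k))+C(s+1)k^2)$. Here $F(k)$ is the time to fit one class, $s$ bounds the number of common points of two curves, and $C$ is the cost of a basic operation on the curves. This is always within the earlier bound, and saves a factor $k$ in its first term when $F(k)=\Omega(k)$.

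## 1 Introduction

A tracked animal typically returns to the same few kinds of behaviour many times. One way to recognise them in its movement data is to group the trajectories that are well explained by the same parameter value of a movement model, such as the diffusion coefficient of a Brownian bridge. Each trajectory is then represented by a log-likelihood function of one variable, and the task is to cluster these functions.

We first review related clustering problems and the earlier approach to this one. We then state the problem and our results.

### 1.1 Clustering on a Line

If the clusters are intervals in a known order, an optimal clustering can be found by dynamic programming over prefixes [5]. Without such an order, the same recurrence can be run over all subsets, in exponential time [6]. Our algorithm runs it over a small family of subsets.

When the cluster centres come from a finite set, clustering bitonic functions is facility location on a line with unimodal costs [4]. It also appears as committee selection with single-peaked preferences, for which Sornat *et al.* [7] give an almost linear algorithm. Piecewise-linear functions are treated by Yu *et al.* [8] for two centres and by Chen and Xu [2] for any number. These algorithms work with explicit candidates or breakpoints, which general log-likelihood functions do not provide. The monotonicity in Observation 1 below is known: versions of it are used in [7, 8] and in the discrete algorithm of [1].

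### 1.2 Model-based Classification

Alewijnse *et al.* [1] study the problem with a continuous parameter. They show that optimal classes need not be intervals in the order of the functions' maxima, and that the problem is NP-hard even for bitonic functions. They then solve it under the assumptions stated below. We know of no other proof of this result.

Their algorithm adds one class at a time. An exchange argument with lexicographic tie breaking shows that the optimal parameter values for $i$ and $i+1$ classes interleave, a property also known in location theory [3]. A second lemma limits how trajectories change class from one round to the next. Each round then clips an arrangement of curves to rectangles given by the previous optimum, builds a layered graph on the faces, and finds a longest path.

From [1] we keep the curves, and the idea that two bipartitions of the input determine a class whose parameter can be fitted separately. We observe that a sequence of bipartitions describes a classification as soon as it is *nested*. The optimum can therefore be computed directly. This removes both structural lemmas, the tie breaking between optima, the rounds, the rectangles and the construction of the arrangement.

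### 1.3 Problem Statement and Results

Let $U=\{1,\dots,k\}$, $k\ge2$, index the trajectories, and let the parameter range over an interval $\mathcal D$ with more than one point. Trajectory $l$ has a log-likelihood function $L_l:\mathcal D\to\mathbb R$ with smallest maximiser $M_l$. It is *bitonic*: nondecreasing up to $M_l$ and nonincreasing from there on. Plateaus and jumps are allowed. For $A\subseteq U$ we write $L_A=\sum_{l\in A}L_l$.

**Definition 1.1.** A *classification* is a partition of $U$ into classes $A_1,\dots,A_r$ with values $x_1,\dots,x_r\in\mathcal D$. Given a penalty $p\ge0$, it is *optimal* if it minimises, over all $r$, all partitions and all values,
$$\mathrm{IC}=rp-2\sum_{j=1}^r L_{A_j}(x_j).$$

Let $T=\{(x,y)\in\mathcal D^2\mid x<y\}$. Each function defines a bimonotone curve $P_l$ in $T$, which bounds the region $L_l(x)<L_l(y)$ from above (see Section 2.2). If $L_l$ is continuous and strictly bitonic, this is the curve $L_l(x)=L_l(y)$. We work in the setting of [1, Section 3.4]:

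- For any $A\subseteq U$, a maximiser of $L_A$ and the maximum value can be computed in time $F(k)\ge1$.
- Any two of the curves have at most $s$ common points.
- Basic operations on one or two functions take $O(C)$ time. We use three: reporting a common point of two curves, intersecting a curve with a horizontal, vertical or diagonal line, and deciding on which side of a curve a point falls. The last amounts to comparing $L_l(x)$ with $L_l(y)$ and $y$ with $M_l$.

Theorem 3.16 of [1] states that an optimal classification can then be computed in time
$$O\big(k^3\lambda_{s+2}(k)^2F(k)+C\,k\lambda_{s+2}(k)\big),\tag{1}$$
where $\lambda_{s+2}(k)$ is the maximum length of a Davenport–Schinzel sequence of order $s+2$ on $k$ symbols. In Sections 2.1–2.3 we prove this theorem with the bound given in the abstract, using no outside results. Section 2.4, which that proof does not need, derives the discrete classification theorem of [1] from the same lemma. We do not revisit the segmentation and hardness results of [1].

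## 2 Classification

For $(x,y)\in T$, the *cut* at $(x,y)$ is the set of trajectories that prefer the right value:
$$R(x,y):=\{\,l\in U\mid L_l(x)<L_l(y)\ \text{ or }\ y\le M_l\,\}.$$
The second condition only settles ties on a plateau to the left of the maximum. Thus $L_l(x)\le L_l(y)$ if $l$ is in the cut, and $L_l(x)\ge L_l(y)$ if it is not. Cuts shrink as the two values move to the right.

**Observation 1.** *If $(x,y),(x',y')\in T$ satisfy $x\le x'$ and $y\le y'$, then $R(x',y')\subseteq R(x,y)$.*

*Proof.* Let $l\notin R(x,y)$. Then $M_l<y\le y'$ and $L_l(x)\ge L_l(y)\ge L_l(y')$. Since $x\le x'<y'$, bitonicity gives
$$L_l(x')\ge\min\big(L_l(x),L_l(y')\big)=L_l(y').$$
Hence $l\notin R(x',y')$. ∎

**Lemma 2.1.** *For values $x_1<\dots<x_r$, let $R_0=U$, $R_r=\emptyset$, and $R_j=R(x_j,x_{j+1})$ for $0<j<r$. Then $R_0\supseteq R_1\supseteq\dots\supseteq R_r$, and every $l\in R_{j-1}\setminus R_j$ satisfies $L_l(x_j)=\max_i L_l(x_i)$.*

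*Proof.* The inclusions follow from Observation 1. So an element $l$ of $R_{j-1}\setminus R_j$ lies in $R_i$ exactly when $i<j$, which gives
$$L_l(x_1)\le\dots\le L_l(x_j)\ge\dots\ge L_l(x_r).\qquad∎$$

### 2.1 Dynamic Programming for Continuous Parameter

Suppose that we have a list $\mathcal F$ of subsets of $U$ that contains $\emptyset$, $U$ and all cuts. It may also contain other sets, and repetitions. The cost of using a nonempty set $S$ as a class is
$$c(S):=p-2\max_{x\in\mathcal D}L_S(x).$$
We set $Opt(\emptyset)=0$ and process the other sets $A\in\mathcal F$ by increasing size, using
$$Opt(A)=\min_{B\in\mathcal F,\ B\subsetneq A}\big(Opt(B)+c(A\setminus B)\big).\tag{2}$$

**Lemma 2.2.** *$Opt(U)$ is the minimum IC, and tracing back the choices in (2) yields an optimal classification.*

*Proof.* By (2), $Opt(U)$ is the minimum of $\sum_j c(B_{j-1}\setminus B_j)$ over all chains $U=B_0\supsetneq\dots\supsetneq B_t=\emptyset$ in $\mathcal F$. The differences of such a chain partition $U$. With the best value for each difference, they form a classification whose IC is the cost of the chain.

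Conversely, take any classification and apply Lemma 2.1 to its distinct values $x_1<\dots<x_r$. Use the nonempty sets $R_{j-1}\setminus R_j$ as new classes, with values $x_j$. No trajectory loses log-likelihood and the number of classes does not grow, so the IC does not grow. With repetitions deleted, $R_0,\dots,R_r$ is therefore a chain in $\mathcal F$ whose cost is at most the original IC. ∎

### 2.2 Computing the Cuts

In our notation, $P_l$ is the boundary in $T$ of $\{z\in T\mid l\in R(z)\}$. As in [1], it is a continuous curve, possibly empty, whose points are ordered by $y-x$.¹ Being a boundary, it is closed in $T$ and has the following property.

> (∗) Along a path in $T$ that avoids $P_l$, the membership of $l$ in the cut does not change.

Call a point on two or more curves a *vertex*. The curve $P_l$ has at most $s(k-1)$ vertices, and removing them leaves at most $s(k-1)+1$ arcs. Let $Z_l$ consist of these vertices and one point from each arc. Fix also a point $z_0\in T$ that is not a vertex. The list $\mathcal F$ consists of $\emptyset$, $U$, $R(z_0)$ and the sets
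$$R(z)\cup\{l\}\quad\text{and}\quad R(z)\setminus\{l\}\qquad(l\in U,\ z\in Z_l).$$
Its length is $N=O((s+1)k^2)$.

**Lemma 2.3.** *$\mathcal F$ contains every cut.*

*Proof.* Let $z\in T$. If $z$ is a vertex, it lies in some $Z_l$, and $R(z)$ is one of the two sets listed for it.

Otherwise, walk from $z$ to $z_0$ in $T$ without visiting a vertex. This is possible because $T$ is convex with nonempty interior and there are finitely many vertices. If the walk meets no curve, then $R(z)=R(z_0)$ by (∗). If it does, stop at its first point on a curve, say $P_l$, and follow the arc containing that point to its representative $z'\in Z_l$. The resulting path from $z$ to $z'$ meets no curve other than $P_l$. By (∗), $R(z)$ is $R(z')\cup\{l\}$ or $R(z')\setminus\{l\}$. ∎

¹ This also follows from Observation 1. No point of $P_l$ exceeds another in both coordinates, so a point of $P_l$ is a Lipschitz function of $y-x$. If $P_l$ meets the line $y-x=u$, then each line $y-x=u'$ with $0<u'<u$ contains points of $T$ with and without $l$ in their cut, and so meets $P_l$ too.

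### 2.3 Analysis

We find all vertices with $O((s+1)k^2)$ basic operations and sort them along each curve by $y-x$. A point on an arc is obtained by intersecting the curve with a diagonal between the ends of the arc. The ends of a whole curve lie on the boundary of $T$ or at infinity. For $z_0$ we take any point whose value of $y-x$ differs from those of the vertices.

For $h\ne l$, the at most $s$ points of $P_l\cap P_h$ divide $P_l$ into at most $s+1$ pieces. By (∗), one test for each of these points and pieces decides whether $h\in R(z)$ for all $z\in Z_l$. Another $k$ tests give $R(z_0)$. We thus obtain $\mathcal F$, as a list of bit vectors, in $O(C(s+1)k^2+N\log N+Nk)$ time.

Recurrence (2) considers at most $N^2$ pairs of sets. Each needs $O(k)$ time for the inclusion test and the difference, and $F(k)$ time for the cost. Together with Lemmas 2.2 and 2.3, this gives the main theorem.

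**Theorem 2.4.** *For $k$ trajectories with bitonic log-likelihood functions satisfying the assumptions of Section 1.3, an optimal classification can be computed in time*
$$O\big((s+1)^2k^4\,(k+F(k))+C(s+1)k^2\big).$$

This implies the bound (1) for every $s$ and $F$. Indeed, take $\lfloor k/2\rfloor$ disjoint pairs of symbols and concatenate one alternation of length $s+3$ for each pair. The result is a Davenport–Schinzel sequence of order $s+2$, so $(s+1)k=O(\lambda_{s+2}(k))$. Moreover, $k+F(k)\le 2kF(k)$. When $F(k)=\Omega(k)$ we have $k+F(k)=O(F(k))$ instead, which saves a factor $k$ in the first term.

### 2.4 Dynamic Programming for Discrete Parameter

Now let the values come from a given set $x_1<\dots<x_m$, on which the functions are tabulated. Observation 1 and Lemma 2.1 use only the order of the domain, so they still apply. They give a short proof of [1, Theorem 3.6], whose bound is $O(m^2+km\log m)$. We claim no new idea here: the argument combines the telescoping sums and thresholds of [7, Section 3] with the counting sort of [1].

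**Theorem 2.5.** *For $k$ bitonic log-likelihood functions tabulated on $m$ sorted candidate values, an optimal classification using these values can be computed in $O(m^2+km)$ time and $O(km)$ space.*

*Proof.* By Lemma 2.1, the best log-likelihood for selected values $y_1<\dots<y_r$ is
$$\sum_{j=1}^r\big(L_{R_{j-1}}(y_j)-L_{R_j}(y_j)\big)=L_U(y_1)+\sum_{j=1}^{r-1}\big(L_{R_j}(y_{j+1})-L_{R_j}(y_j)\big).$$
Charging $p$ also for selected values that remain unused does not change the optimum. Write $R_{ij}=R(x_i,x_j)$. The minimum IC is then $\min_j O_j$, where the least cost $O_j$ of a selection ending in $x_j$ satisfies
$$O_j=p+\min\Big(-2L_U(x_j),\ \min_{i<j}\big(O_i+2L_{R_{ij}}(x_i)-2L_{R_{ij}}(x_j)\big)\Big).$$

The sets $R_{ij}$ shrink along every row and column. A trajectory $l$ is present if $x_j\le M_l$ and absent if $x_i\ge M_l$. In the remaining rectangle of pairs, a monotone staircase separates the two cases. Tracing it in $O(m)$ steps tells us where $l$ drops out of each row and column. We order these events within all rows and columns by counting sort, in $O(m(k+m))$ time and $O(km)$ space.

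We now evaluate the recurrence by increasing $j$ and, for each $j$, by increasing $i$. We keep a running sum $L_{R_{ij}}(x_i)$ for each row and $L_{R_{ij}}(x_j)$ for each column, starting from the sums over $U$. Each of the $O(km)$ events costs one subtraction, and each pair $(i,j)$ costs constant time. Finally, we assign every trajectory to its best selected value in $O(km)$ total time. ∎

## 3 Discussion

The proof of Theorem 2.4 separates the roles of the assumptions. Bitonicity makes the cuts of a solution nested, and the intersection bound makes the list of cuts short. No general position is needed: curves may touch, and many may pass through one point.

Adding the number of classes as a second index in (2) gives the best classification with at most $i$ classes for every $i\le k$. The class costs are reused, so this takes $O(kN^2)$ additional time, which is within the same bound.

For constant $s$ and $C$ and linear $F$, the running time is $O(k^5)$. We have not tried to reduce the number of pairs examined in (2), and doing so may give a faster algorithm. Observation 1 relies on the order of the real line, so the argument does not cover models with several parameters.
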